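\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newcommand{\ess}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof that Adaptive Causal Learning\\ Needs a Separating System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of orienting a causal graph by interventions on at most $k$ variables at a time. Shanmugam, Kocaoglu, Dimakis and Vishwanath proved that adaptivity does not help a deterministic algorithm on a complete skeleton: for some causal ordering, its interventions separate every pair of variables. We prove this theorem by a single exchange. Record each run of the algorithm as a binary number, take the ordering with the largest number, and swap two consecutive variables. The argument needs no adversary, no inductive invariant and no analysis of the Meek rules.

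We also derive the numerical bounds that accompany the theorem from first principles, using a one-line labeling formula for the upper bound and one chain of inequalities for the lower bound. The same exchange gives the worst case lower bound for chordal skeletons.
\end{abstract}

\section{Introduction}
Causal relations among random variables are commonly described by a \emph{directed acyclic graph} (DAG) \cite{Pearl}. Passive observation usually leaves the directions of some edges undetermined. They can be found by \emph{interventions}, which are experiments that randomize a chosen set of variables. Experiments are costly and large ones may be infeasible, so one wants few interventions, each on at most $k$ variables.

Eberhardt et al.~\cite{EGS} studied the number of experiments needed in the worst case. Eberhardt \cite{Eberhardt} and Hyttinen et al.~\cite{HEH} related this question to the \emph{separating systems} of combinatorial search \cite{Katona,Wegener}. When the size is unrestricted, Hauser and B\"uhlmann \cite{HB} showed that the answer is $\lceil \log_2\chi\rceil$ for a chordal skeleton with chromatic number $\chi$.

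An \emph{adaptive} algorithm sees each outcome before it chooses the next experiment, and it might hope to do without a separating system. The main theorem of Shanmugam et al.~\cite[Theorem 2]{SKDV} rules this out for deterministic algorithms on complete graphs, whatever the intervention sizes. Their proof plays an adversary against the algorithm. It tags each vertex with its history of interventions, refines a partial order after every step, maintains an inductive hypothesis linking the tags to the order, and checks that the Meek rules orient no edge between equally tagged vertices.

We know of no other proof of the adaptive statement. Later work gave further proofs of the \emph{non-adaptive} one \cite{KDV,CSB}. The closest to ours is by Choo et al.~\cite{CSB}, who characterize the interventions that identify a given DAG through the covered edges of Chickering \cite{Chickering}. On a complete graph, their result says that a run must separate the $n-1$ pairs that are \emph{consecutive} in the true ordering. This settles the non-adaptive case, because every pair is consecutive in some ordering. In the adaptive case the interventions change with the ordering, and the difficulty is to find one run that separates all $\binom n2$ pairs.

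\textbf{Our Contributions:} The results below are known, and the contribution lies in their proofs.
\begin{enumerate}
\item We prove the main theorem of \cite{SKDV} at full strength by one extremal choice and one swap (Theorem \ref{main}). The proof uses only the definitions.
\item We give a self-contained derivation of its numerical form, \cite[Theorem 3]{SKDV}, whose bounds are quoted there from \cite{Katona,Wegener} (Theorem \ref{bounds}). Along the way, a formula replaces the three-step labeling procedure of \cite[Lemma 1]{SKDV} and its inductive analysis.
\item We obtain the chordal lower bound \cite[Theorem 6]{SKDV} from the same swap, again without examining the Meek rules (Theorem \ref{chordal}).
\end{enumerate}

\section{Background and Terminology}
\subsection{Essential graphs}
The \emph{skeleton} of a DAG $D$ is its underlying undirected graph. An \emph{immorality} is a pair of edges $x\to z\leftarrow y$ with $x$ and $y$ non-adjacent. Under the usual assumptions of faithfulness and no hidden common causes, observation determines the skeleton and the immoralities. This knowledge is summarized by the \emph{essential graph} $\ess(D)$. It is the skeleton, with an edge directed whenever all DAGs having the same skeleton and immoralities as $D$ agree on it.

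\subsection{Interventions and Active Learning}
An \emph{intervention} is a set $I$ of vertices. It \emph{separates} $u$ and $v$ if it contains exactly one of them. Its \emph{outcome} is the direction in $D$ of every edge whose ends it separates; this is rule R0 of \cite{SKDV}.

After a sequence $\I$ of interventions, the learner adds the outcomes to $\ess(D)$ and infers further directions by the Meek rules \cite{Meek}. The resulting graph is written $\ess_{\I}(D)$. We will not need to know what these rules say. It is enough that $\ess_{\I}(D)$ contains the outcomes and is computed from $\ess(D)$ and the outcomes alone.

\subsection{Problem Definition}
A \emph{deterministic adaptive algorithm} chooses its next intervention, or stops, as a function of $\ess(D)$ and the sequence of outcomes so far. This covers the adaptive algorithms of \cite{SKDV}, which look only at the current graph $\ess_{\I}(D)$. It also covers \emph{non-adaptive} algorithms, which ignore the outcomes. The algorithm \emph{learns} $D$ if it stops after a finite sequence $\I$ with $\ess_{\I}(D)=D$.

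\begin{problem}
Given $\ess(D)$ and an integer $k\ge1$, how many interventions of size at most $k$ does a deterministic algorithm need to learn $D$ in the worst case?
\end{problem}

The main theorem is proved where it is stated. The proofs of the accompanying results are collected in the Appendix.

\section{Complete Graphs}
Let the skeleton be the complete graph $K_n$, with $n\ge2$. Every DAG on this skeleton has the form $\vec K_n(\sigma)$, where $\sigma$ is an ordering of the vertices and $\sigma(i)\to\sigma(j)$ for all $i<j$. All these DAGs have essential graph $K_n$.

\subsection{Separating System}
The two lemmas and the theorem of this subsection supply the numerical bounds. They are not used in the proof of Theorem \ref{main}.

\begin{definition}
A family of subsets of an $n$ element set is a \emph{separating system} if every two distinct elements are separated by some member. It is an $(n,k)$-\emph{separating system} if, in addition, no member has more than $k$ elements.
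\end{definition}

Equivalently, the incidence matrix of the family, with a row for each set and a column for each element, has distinct columns.

\begin{lemma}\label{label}
Let $n,a\ge2$ be integers and let $\ell=\lceil\log_a n\rceil$. Write each $x\in\{0,\dots,n-1\}$ in base $a$ as $x=\sum_{i=0}^{\ell-1}x_ia^i$, and give it the label
\[
L(x)=(x_0,\ x_0+x_1,\ x_0+x_2,\ \dots,\ x_0+x_{\ell-1})\bmod a .
\]
The labels are distinct, and each of the letters $0,\dots,a-1$ occurs at most $\lceil n/a\rceil$ times in each position.
\end{lemma}

This is \cite[Lemma 1]{SKDV} with $a$ letters in place of $a+1$. Saving that letter improves the size in \cite[Theorem 1]{SKDV} to the bound of Wegener \cite{Wegener}.

\begin{theorem}\label{const}
Let $1\le k<n$ and apply Lemma \ref{label} with $a=\lceil n/k\rceil$. For $1\le i\le\ell$ and $1\le b\le a-1$, let $S_{i,b}$ consist of the elements whose label has the letter $b$ in position $i$. These sets form an $(n,k)$-separating system with at most $(\lceil n/k\rceil-1)\lceil\log_{\lceil n/k\rceil}n\rceil$ members.
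\end{theorem}

\begin{lemma}[Katona \cite{Katona}]\label{katona}
For $1\le k\le n$, every $(n,k)$-separating system has at least $\frac nk\log_{ne/k}n$ members.
\end{lemma}

\textbf{Remark:} The devices behind our proofs of these lemmas are standard. Lemma \ref{label} balances a code by adding multiples of the all-ones word, and our proof of Lemma \ref{katona} is the generating function form of the usual entropy argument. Sharper results on the smallest $(n,k)$-separating system can be found in \cite{Katona,Ahlswede,Tan}.

\subsection{Adaptive algorithms: An Exchange Argument}
A run has to separate consecutive vertices, but being separated is not a transitive relation. We choose the ordering so that consecutive vertices satisfy a stronger relation that is transitive.

\begin{theorem}[{\cite[Theorem 2]{SKDV}}]\label{main}
Suppose that a deterministic adaptive algorithm $A$ learns $\vec K_n(\sigma)$ for every ordering $\sigma$. Then, for some $\sigma$, the interventions made by $A$ form a separating system.
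\end{theorem}

\begin{proof}
Pad the runs of $A$ with empty interventions so that all $n!$ of them have the same length. For an ordering $\sigma$ on which $A$ chooses $I_1,I_2,\dots$, let $M(\sigma)$ be the $0$-$1$ matrix whose $(t,j)$ entry is $1$ exactly when $\sigma(j)\in I_t$. Read $M(\sigma)$ row by row as one binary number, and \emph{choose $\sigma$ for which this number is largest}.

Fix $j<n$, and let $\tau$ be $\sigma$ with $u=\sigma(j)$ and $v=\sigma(j+1)$ swapped. The two DAGs differ only in the edge $uv$, so an intervention that does not separate $u$ and $v$ has the same outcome on both. Since $A$ tells the two DAGs apart, its run on $\sigma$ contains a first intervention $I_t$ that separates $u$ and $v$, and $A$ chooses the same $I_1,\dots,I_t$ on $\tau$. Hence $M(\tau)$ agrees with $M(\sigma)$ above row $t$, and in row $t$ it differs only in that the unequal entries $j$ and $j+1$ are swapped. By maximality, these entries of $M(\sigma)$ are $1$ and $0$, in this order. So column $j$ of $M(\sigma)$ is lexicographically greater than column $j+1$.

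This holds for every $j<n$. The columns of $M(\sigma)$ are therefore strictly decreasing, and in particular distinct.
\end{proof}

\textbf{Remark:} That a swap of consecutive vertices goes unnoticed until they are separated is the covered edge observation of \cite{Chickering,CSB}. Taking a lexicographically extreme arrangement is a familiar way to sort the rows and columns of a fixed matrix \cite{Lubiw,Flener}. Here the matrix is not fixed, since the swap may change the rows below row $t$ arbitrarily. The argument works because those rows are less significant digits. The adversary of \cite{SKDV} also ends with decreasing columns, so the hard ordering is theirs. The extremal choice removes the need to construct it and to check the construction, because only actual runs of $A$ on actual DAGs are compared.

\medskip
The numerical form follows at once. It is stated in \cite{SKDV} for $k<n/2$.

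\begin{theorem}[{\cite[Theorem 3]{SKDV}}]\label{bounds}
Let $1\le k<n$, and let $s(n,k)$ be the least size of an $(n,k)$-separating system. For both adaptive and non-adaptive deterministic algorithms with interventions of size at most $k$, the optimal worst case number of interventions on $K_n$ is $s(n,k)$. Moreover,
\[
\frac nk\log_{ne/k}n\ \le\ s(n,k)\ \le\ \left(\left\lceil\frac nk\right\rceil-1\right)\left\lceil\log_{\lceil n/k\rceil}n\right\rceil .
\]
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that every algorithm makes at least $s(n,k)$ interventions on some ordering. Conversely, the outcomes of a fixed separating system include the direction of every edge. The two inequalities are Lemma \ref{katona} and Theorem \ref{const}.
\end{proof}

\section{General Chordal Graphs}
A graph is \emph{chordal} if every cycle of length at least four has a chord. The chromatic number $\chi$ of a chordal graph equals the size of its largest clique. The exchange argument can be carried out inside that clique while the rest of the DAG stays fixed.

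\begin{theorem}[{cf.\ \cite[Theorem 6]{SKDV}}]\label{chordal}
Let $C$ be a clique of a chordal graph $G$. Suppose that a deterministic adaptive algorithm learns every DAG with skeleton $G$ and no immoralities. Then, on one such DAG, its interventions separate every pair of vertices of $C$. In particular, if the interventions have size at most $k\le\chi$, then the algorithm makes at least $\frac{\chi}{k}\log_{\chi e/k}\chi$ of them in the worst case.
\end{theorem}

\textbf{Remark:} For $k>\chi$ the bound holds with $\chi$ in place of $k$. The condition $k\le\chi$ is not written in \cite{SKDV}, but some restriction is needed. A star on $11$ vertices is learned by one intervention on its center, while the formula exceeds $3$ for $\chi=2$ and $k=5$.

\section{Conclusions}
A deterministic adaptive algorithm on a complete skeleton separates all pairs on the ordering whose run, read as a binary number, is largest. This gives a short proof of the main theorem of \cite{SKDV} and of its extension to chordal skeletons. Since the proof compares outcomes only, it applies to any method of inference from those outcomes. The randomized bounds and the chordal learning algorithm of \cite{SKDV} are separate results, which we have not revisited.

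\begin{thebibliography}{99}
\bibitem{Pearl} J. Pearl, \emph{Causality: Models, Reasoning and Inference}, 2nd ed. Cambridge University Press, 2009.
\bibitem{EGS} F. Eberhardt, C. Glymour, and R. Scheines, ``On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables,'' in \emph{Proc. UAI}, 2005.
\bibitem{Eberhardt} F. Eberhardt, ``Causation and intervention,'' Ph.D. thesis, Carnegie Mellon University, 2007.
\bibitem{HEH} A. Hyttinen, F. Eberhardt, and P. O. Hoyer, ``Experiment selection for causal discovery,'' \emph{J. Mach. Learn. Res.}, vol. 14, 2013.
\bibitem{Katona} G. Katona, ``On separating systems of a finite set,'' \emph{J. Combin. Theory}, vol. 1, pp. 174--194, 1966.
\bibitem{Wegener} I. Wegener, ``On separating systems whose elements are sets of at most $k$ elements,'' \emph{Discrete Math.}, vol. 28, pp. 219--222, 1979.
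\bibitem{HB} A. Hauser and P. B\"uhlmann, ``Two optimal strategies for active learning of causal models from interventional data,'' \emph{Int. J. Approx. Reason.}, vol. 55, 2014. arXiv:1205.4174.
\bibitem{SKDV} K. Shanmugam, M. Kocaoglu, A. G. Dimakis, and S. Vishwanath, ``Learning causal graphs with small interventions,'' in \emph{Proc. NIPS}, 2015. arXiv:1511.00041.
\bibitem{KDV} M. Kocaoglu, A. G. Dimakis, and S. Vishwanath, ``Cost-optimal learning of causal graphs,'' in \emph{Proc. ICML}, 2017. arXiv:1703.02645.
\bibitem{CSB} D. Choo, K. Shiragur, and A. Bhattacharyya, ``Verification and search algorithms for causal DAGs,'' in \emph{Proc. NeurIPS}, 2022. arXiv:2206.15374.
\bibitem{Chickering} D. M. Chickering, ``A transformational characterization of equivalent Bayesian network structures,'' in \emph{Proc. UAI}, 1995.
\bibitem{Meek} C. Meek, ``Causal inference and causal explanation with background knowledge,'' in \emph{Proc. UAI}, 1995.
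\bibitem{Ahlswede} R. Ahlswede, ``Ratewise-optimal non-sequential search strategies under constraints on the tests,'' \emph{Discrete Appl. Math.}, vol. 156, pp. 1431--1443, 2008.
\bibitem{Tan} A. Tan, D. Bar-Lev, R. Gabrys, Z. Yakhini, and P. H. Siegel, ``The minimum number of samples in the labeled coupon collector problem,'' arXiv:2610.32251, 2026.
\bibitem{Lubiw} A. Lubiw, ``Doubly lexical orderings of matrices,'' \emph{SIAM J. Comput.}, vol. 16, 1987.
\bibitem{Flener} P. Flener, A. M. Frisch, B. Hnich, Z. Kiziltan, I. Miguel, J. Pearson, and T. Walsh, ``Breaking row and column symmetries in matrix models,'' in \emph{Proc. CP}, 2002.
\bibitem{Dirac} G. A. Dirac, ``On rigid circuit graphs,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol. 25, pp. 71--76, 1961.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{label}}
The first letter of $L(x)$ is $x_0$, and subtracting it from the other letters modulo $a$ recovers the other digits. So the labels are distinct. Now group the numbers $x$ by the value of $\lfloor x/a\rfloor$, which gives $\lceil n/a\rceil$ groups. Within a group only $x_0$ varies, so each letter occurs at most once per group in each position. \qed

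\subsection{Proof of Theorem \ref{const}}
Since $n/a\le k$ and $k$ is an integer, Lemma \ref{label} gives $|S_{i,b}|\le\lceil n/a\rceil\le k$. The labels of two distinct elements differ in some position $i$. At least one of the two letters there, say $b$, is nonzero, and $S_{i,b}$ separates the two elements. \qed

\subsection{Proof of Lemma \ref{katona}}
Let the members be $S_1,\dots,S_m$, and put $p=k/n\le1$. The $n$ sets $T_v=\{t:v\in S_t\}$ are distinct subsets of $\{1,\dots,m\}$, and their average size is at most $mk/n=mp$. By the inequality of arithmetic and geometric means,
\[
n\,p^{mp}\ \le\ \sum_v p^{|T_v|}\ \le\ \sum_{T\subseteq\{1,\dots,m\}}p^{|T|}\ =\ (1+p)^m\ \le\ e^{mp}.
\]
Thus $n\le(e/p)^{mp}$, that is, $m\ge\frac1p\log_{e/p}n$. \qed

\subsection{Proof of Theorem \ref{chordal}}
As in \cite{HB,SKDV}, we consider orientations in which $C$ comes first. A vertex is \emph{simplicial} if its neighbors form a clique. We use Dirac's theorem \cite{Dirac}: a chordal graph is either complete or has two non-adjacent simplicial vertices. In both cases, if there is a vertex outside $C$, then there is a simplicial vertex outside $C$. Delete it, which leaves a chordal graph, and repeat until only $C$ remains. Let $\rho$ list the deleted vertices in reverse order of deletion.

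For an ordering $\sigma$ of $C$, let $D_\sigma$ be $G$ oriented according to $\sigma$ followed by $\rho$. The parents of a vertex of $C$ lie in $C$. The parents of any other vertex are its neighbors at the time of its deletion. So every parent set is a clique, and $D_\sigma$ has no immoralities. In particular, all the $D_\sigma$ have the same essential graph, and the algorithm learns each of them. Swapping two consecutive vertices of $\sigma$ reverses the edge between them and changes nothing else in $D_\sigma$.

These are the only properties of $\vec K_n(\sigma)$ used in the proof of Theorem \ref{main}. That proof, with $D_\sigma$ in place of $\vec K_n(\sigma)$ and one column for each vertex of $C$, gives a $\sigma$ on which the sets $I_t\cap C$ form a separating system of $C$. Finally, take $|C|=\chi$. Then $|I_t\cap C|\le\min(k,\chi)$, and Lemma \ref{katona} gives the bound. \qed

\end{document}
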